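# Feasibility-based range reduction under reformulation: A study of exactness and tree size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether a model can be reformulated once so that feasibility-based range reduction, which reads one constraint at a time, achieves at every node what the solution of a linear program would achieve. We allow auxiliary variables, nonlinear constraints, stored surrogate constraints, and unlimited rounds of reduction.

In the first part, we exhibit sparse linear programs with $O(n)$ variables for which this requires exponential size. Fix any reformulation with $s$ variables and a bounded number of variables per constraint, built from algebraic operations, exponentials, and logarithms. For almost all members of a family of nodes, each closed by one linear program, range reduction, shaving, and branching need at least $\kappa\epsilon^{-r}$ subproblems as the tolerance $\epsilon$ tends to zero. Here $r=n/(15\log_2 s)-O(1)$, and $\kappa>0$ depends on the formulation and the node. With three variables per constraint, the smallest such reformulation on which range reduction is exact has $2^{\Theta(n)}$ variables.

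In the second part, we show that the answer changes if the tolerance is chosen first. Every system of rational polynomial inequalities of fixed degree on the unit cube has a reformulation, of size polynomial in the input and $\log(1/\epsilon)$, on which range reduction alone converges to ranges that are correct up to $\epsilon$ in value and feasibility. The added constraints are linear or bilinear. We do not bound the number of rounds.

## 1. Introduction

Branch-and-reduce algorithms tighten variable bounds in two ways. One solves relaxations, which is powerful but costly. The other applies interval arithmetic to one constraint at a time. This second procedure, feasibility-based range reduction, is cheap, but its strength depends on how the model is written [19].

Tawarmalani and Sahinidis [21] use two devices that change how the model is written. Their factorable decomposition introduces a variable for each intermediate expression. Their duality-based reduction stores dual solutions and applies feasibility-based reduction to the resulting surrogate constraints. They observe that, at any given node, some multiplier vector yields the best bound available from the relaxation. Related schemes appear in [7, 12].

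This suggests a question that, to our knowledge, has not been studied. *If auxiliary variables and redundant constraints may be chosen freely, but in advance, how many are needed before feasibility-based reduction can replace the relaxation at every node?* For finite domains, the analogous question is governed by monotone circuit complexity [4]. That argument unrolls the propagation into a circuit. It does not apply to continuous variables, for which a small formulation can keep tightening its bounds forever.

Section 2 defines the formulations and reduction procedures that we allow. In Section 3, we prove the main result, a lower bound on the branch-and-reduce tree that holds for all of these formulations. The proof constructs small boxes that contain no solution but survive any amount of reduction. In Section 4, we determine the size of exact formulations up to the constant in the exponent. We then construct formulations of polynomial size for any prescribed tolerance. Section 5 relates the results and methods to earlier work.

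## 2. Range reduction in lifted spaces

A *box* is a nonempty product of compact intervals, some of which may be points. A *face* of a box is obtained by fixing one variable at one of its bounds.

A *formulation* of $S\subseteq\mathbb R^N$ consists of variables $z=(z_1,\dots,z_s)$ that include the $N$ original ones, a root box $Z$, and finitely many constraints. The set $F$ of points of $Z$ that satisfy all constraints must project onto $S$. Each constraint is a relation on at most $k$ variables. The number of constraints is unrestricted.

A formulation is *tame* if $F$ is definable in an o-minimal expansion of the real field. By Wilkie's theorem [23], this covers all models written with sums, products, quotients, powers, exponentials, logarithms, maxima, and bounded integer variables, with arbitrary real coefficients. We use two standard facts [8, Chapters 3, 6, and 7]:

- A projection of a definable set has a definable section.
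- Outside a closed null set, a definable map on an open cube is $C^2$, and a definable map with finitely many values is locally constant.

**Definition 1.** A box is *$0$-consistent* if every constraint, taken alone, has a solution in it. It is *$(q+1)$-consistent* if each of its faces contains a $q$-consistent box. A *reduction of level $q$* replaces a box $D$ by a sub-box, or by the empty set, while retaining every $q$-consistent sub-box of $D$.

By induction, $(q+1)$-consistent boxes are $q$-consistent. Compositions and limits of reductions of level $q$ again have level $q$.

The strongest reduction available from one constraint replaces $D$ by the smallest box containing that constraint's solutions in $D$. It has level 1. If the constraints are closed, applying these reductions cyclically either empties the box or converges to its largest 1-consistent sub-box. Indeed, each step leaves a solution of the current constraint on every face, and this property passes to the limit by compactness.

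A *tree of level $q$* for $D$ is a finite binary tree with $D$ at its root. Each node applies a reduction of level $q$ to its box. If the result is empty, the node is a leaf. Otherwise, it is split by $z_v\le c$ and $z_v\ge c$, for any variable $v$ and any value $c$. Let $T_q(D)$ be the least number of nodes in such a tree, or $\infty$ if there is none.

*Remark 1.* A long linear constraint can be split into a chain of three-variable constraints by introducing partial sums. In a 1-consistent box, convexity gives every value of every variable a solution of each link, and these solutions extend along the chain. Hence, reduction on the long constraint has level 1 in the split formulation. A pool of $m$ surrogate constraints in the original variables therefore costs at most $mN$ auxiliary variables.

*Remark 2.* Shaving raises the lower bound of $z_v$ to $c$ when a reduction of level $q$ empties the slice $\{z\in D: z_v\le c\}$. This has level $q+1$, because a $(q+1)$-consistent box reaching below $c$ would have a face in the slice. Levels 1 and 2 correspond to the consistencies of Lhomme [16].

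*Remark 3.* The model excludes solving a relaxation at the node. It also excludes long constraints whose coefficients are recomputed from the bounds of the node. These are the operations that we are trying to replace.

## 3. A lower bound for all tame formulations

Let $n\ge256$ be a power of two. By the construction of [17], there is a simple 256-regular bipartite graph $(V,E)$, with $n$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt{255}<32$. Consider the linear program

$$
(\mathrm P_n)\qquad
\begin{aligned}
\min\ & x_0\\
\text{s.t. }& x_0=\textstyle\sum_{i\in V}p_i\\
& x_e=p_i+p_j && e=ij\in E\\
& 0\le p_i\le1 && i\in V.
\end{aligned}
$$

It has $N=258n+1$ variables and $O(n)$ nonzeros. With lower bounds on the $x_e$, it is a bounded version of the dual of the assignment problem. By a formulation of $\mathrm P_n$ we mean a formulation of its feasible set.

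Take $\bar p\in(0,1)^V$, with corresponding values $\bar x$, and a perfect matching $M$. At the node defined by $x_e\ge\bar x_e$ for $e\in M$, the optimal value is $\bar x_0$. The single surrogate $x_0=\sum_{e\in M}x_e$ proves this. To close the node within tolerance $\epsilon$, an algorithm must eliminate

$$
D(\bar p,M,\epsilon)=\{z\in Z:\ x_e\ge\bar x_e\ (e\in M),\ x_0\le\bar x_0-\epsilon\}.
$$

**Theorem 1.** *Consider a tame formulation of $\mathrm P_n$ with $s$ variables and at most $k$ variables per constraint. Let $q\ge1$,*

$$
t=\left\lfloor\frac{n}{15\log_2s}\right\rfloor,\qquad r=t-k-q+1,
$$

*and assume $r\ge1$. For almost every $\bar p$, the following holds for all but a fraction of at most $2^{-n/50}$ of the perfect matchings $M$. There is $\kappa>0$, independent of $\epsilon$, such that*

$$
T_q\big(D(\bar p,M,\epsilon)\big)\ge\kappa\,\epsilon^{-r}
$$

*for all sufficiently small $\epsilon>0$.*

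For fixed $k$ and $q$ and polynomial $s$, the exponent is $\Omega(n/\log n)$. This is optimal up to the logarithm. Subdividing each $p_i$ into intervals shorter than $\epsilon/(2n)$ closes the node in the original model with $O(\epsilon^{-2n})$ subproblems.

The idea of the proof is as follows. The node becomes feasible if any one edge of $M$ may fall short of its bound by $\epsilon$. We show that no small set of variables can tell which edge was chosen, among a majority of the edges.

### 3.1. Good matchings

Choose a definable map $\zeta:(0,1)^V\to F$ that extends each $p$ to a feasible point. Almost every $\bar p$ has a neighborhood on which $\zeta$ is $C^2$ and every subfamily of the differentials $d\zeta_1,\dots,d\zeta_s$ has constant rank. Fix such a $\bar p$. We work in this neighborhood throughout.

For a perfect matching $M$ and a set $A$ of variables, define, at any point,

$$
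X_A=\operatorname{span}\{d\zeta_v:v\in A\},\qquad
H(A)=\Big\{\lambda\in\mathbb R^M:\sum_{e\in M}\lambda_e\,dx_e\in X_A\Big\}.
$$

Write $e\sim_Af$ if $\lambda_e=\lambda_f$ for all $\lambda\in H(A)$.

This equivalence relation does not depend on the point. To see this, let $W$ be the span of the $dx_g$, $g\in M$. For $e\ne f$, let $W_{ef}\subset W$ be the span of $dx_0$ and the $dx_g$ with $g\in M\setminus\{e,f\}$. Then $e\sim_Af$ if and only if $\dim(X_A\cap W)=\dim(X_A\cap W_{ef})$. Both dimensions are determined by ranks of subfamilies of the $d\zeta_v$.

Call $M$ *good* if, whenever $|A|\le t$, the relation $\sim_A$ has a class $B(A)$ with more than $n/2$ edges. Enlarging $A$ refines the relation. For a good matching, therefore,

$$
A\subseteq A',\ |A'|\le t\quad\Longrightarrow\quad B(A')\subseteq B(A).\tag{1}
$$

**Lemma 1.** *The fraction of perfect matchings that are not good is at most $2^{-n/50}$.*

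*Proof.* Suppose that $M$ is not good, as witnessed by $A$. We may assume $|A|=t$. At $\bar p$, choose a generic $\lambda\in H(A)$, so that its level sets are the classes of $\sim_A$. Write

$$\sum_{e\in M}\lambda_e\,dx_e=\sum_{i\in V}\eta_i\,dp_i .$$

The level sets of $\eta$ partition $V$, and every edge of $M$ lies inside a block. Each block $b$ has the same number $n_b\le n/2$ of vertices on both sides.

We count the partitions that can arise. The space $X_A$ does not depend on $M$. The partition given by $\eta\in X_A$ is determined by the subspace of vectors of $X_A$ that are constant on its blocks. Since $\dim X_A\le t$, this subspace is cut out by at most $t$ equations $\eta_i=\eta_j$. The number of partitions, over all $A$, is thus at most

$$
s^t\Big(1+\binom{2n}{2}\Big)^t\le s^{3t}\le2^{n/5}.
$$

Fix one of them. By the singular value bound, the number of edges inside blocks is at most

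$$
\sum_b\big(256\,n_b^2/n+32\,n_b\big)\le160\,n.
$$

Brègman's theorem [6] states that a bipartite graph with positive degrees $d_1,\dots,d_n$ on one side has at most $\prod_i(d_i!)^{1/d_i}$ perfect matchings. Two applications of the arithmetic-geometric mean inequality then show that at most $\prod_i\big((d_i+1)/2\big)\le80.5^n$ perfect matchings lie inside the blocks.

By the van der Waerden inequality [10], a 256-regular bipartite graph has at least $256^n\,n!/n^n\ge(256/\exp(1))^n$ perfect matchings. Since $80.5\exp(1)/256<2^{-0.22}$, the fraction in question is at most $2^{0.2n-0.22n}$. □

### 3.2. Local solutions

Fix a good matching $M$. Use the affine coordinates $\xi_e=x_e-\bar x_e$ for $e\in M$, and $y_i=p_i-\bar p_i$ for $i$ on the first side of the graph. We write $\zeta(\xi,y)$, and denote the unit vectors of $\mathbb R^M$ by $\mathbf 1_e$.

Let $\rho(A)$ be the rank of the Jacobian $\partial_y\zeta_A$. It equals $\dim(X_A+W)-n$ and is therefore constant. Call $A$ *independent* if $\rho(A)=|A|$, and put

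$$
\operatorname{cl}(A)=\{v:\rho(A\cup\{v\})=\rho(A)\}.
$$

Let $A$ be independent. For a suitable subvector $y_I$, the functions $(\xi,\zeta_A,y_I)$ form a $C^2$ chart that maps a neighborhood of the origin onto an open box. If $v\in\operatorname{cl}(A)$, then $d\zeta_v$ lies in the span of $d\xi$ and $d\zeta_A$. In this chart, $\zeta_v$ is thus independent of $y_I$:

$$
\zeta_v=\varphi_{A,v}(\xi,\zeta_A).
$$

Differentiating shows that $\nabla_\xi\varphi_{A,v}\in H(A\cup\{v\})$. If $|A|<t$, the derivatives $\partial\varphi_{A,v}/\partial\xi_e$ consequently agree for all $e\in B(A\cup\{v\})$. For small $\epsilon$, it follows that

$$
\psi_{A,v}(a)=\varphi_{A,v}(-\epsilon\mathbf 1_e,a),\qquad e\in B(A\cup\{v\}),
$$

does not depend on the choice of $e$. We suppress its dependence on $\epsilon$.

Clearly, $\psi_{A,v}(a)=a_v$ for $v\in A$. The variables $x_0$ and $x_e$, $e\in M$, belong to $\operatorname{cl}(\emptyset)$. Since $B(\{x_e\})=M\setminus\{e\}$,

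$$
\psi_{\emptyset,x_e}=\bar x_e\quad(e\in M),\qquad\psi_{\emptyset,x_0}=\bar x_0-\epsilon.\tag{2}
$$

Choose $R>0$ so that $\{(0,y):\|y\|\le R\}$ lies in the domains of all these finitely many charts.

**Lemma 2.** *There are $K,\delta_0>0$ with the following property. Let $A$ be independent, $|A|<t$, $\|y\|\le R$, $0<\epsilon\le\delta\le\delta_0$, and $\|a-\zeta_A(0,y)\|_\infty\le\delta$. Then:*

1. *For each $e\in M$ there is $z^e\in F$ with $\|z^e-\zeta(0,y)\|_\infty\le K\delta$, such that $z^e_v=\psi_{A,v}(a)$ whenever $v\in\operatorname{cl}(A)$ and $e\in B(A\cup\{v\})$.*
2. *If $A_0\subseteq A$ and $v\in\operatorname{cl}(A_0)$, then $\psi_{A,v}(a)=\psi_{A_0,v}(a_{A_0})$.*

*Proof.* Let $z^e$ be the value of $\zeta$ at the point with coordinates $(-\epsilon\mathbf 1_e,a,y_I)$ in the chart of $A$. By compactness, for small $\delta_0$ this point exists, lies in the domains of all charts, and is within $O(\delta)$ of $(0,y)$, uniformly. This proves the first part. For the second, take $e\in B(A\cup\{v\})$. By (1), $e\in B(A_0\cup\{v\})$, so both sides equal $z^e_v$. □

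### 3.3. Consistent boxes

The next lemma fixes the variables of $\operatorname{cl}(A)$ and gives every other variable an interval of width $O(\epsilon)$. The widths come from a Euclidean ball. A point of the ball that is extreme for one variable then leaves room for all variables with other gradient directions.

**Lemma 3.** *For every $q\ge0$ and $L\ge1$ there is $K_{q,L}$ such that the following holds for all sufficiently small $\epsilon$. Let $A$ be independent and*

$$
|A|+q+k\le t,\qquad\|y\|\le\frac R{q+1},\qquad\|a-\zeta_A(0,y)\|_\infty\le L\epsilon.
$$

*Then there is a $q$-consistent box $D\subseteq\zeta(0,y)+[-K_{q,L}\epsilon,K_{q,L}\epsilon]^s$ in which every $v\in\operatorname{cl}(A)$ is fixed at $\psi_{A,v}(a)$.*

*Proof.* We use induction on $q$. For $q=0$, put $K_{0,L}=KL$. Fix the variables of $\operatorname{cl}(A)$ as required, and give each other variable the interval of radius $KL\epsilon$ about $\zeta_v(0,y)$. The inclusion follows from Lemma 2. For a constraint on a set $J$ of variables, choose $e\in B(A\cup J)$. By (1) and Lemma 2, $z^e_J\in D_J$. Since $z^e$ is feasible, the constraint has a solution in $D$.

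Assume the result for $q$, and let $A,y,a$ satisfy the hypotheses for $q+1$. Let $g_v$ be the orthogonal projection of $\nabla_y\zeta_v(0,y)$ onto the kernel of $\partial_y\zeta_A(0,y)$. Then $g_v=0$ exactly when $v\in\operatorname{cl}(A)$. For $w\notin\operatorname{cl}(A)$, the vector $g_v$ is a multiple of $g_w$ exactly when $v\in\operatorname{cl}(A\cup\{w\})$.

Choose one representative $w$ for each line spanned by a nonzero $g_v$, and put $u_w=g_w/\|g_w\|$. There is at least one, because the variables $p_i$ have rank $\rho=n>|A|$. Constancy of the ranks and compactness give $\gamma>0$, independent of $A$ and $y$, such that

$$
\|g_v\|\ge\gamma\ \text{ if }v\notin\operatorname{cl}(A),\qquad
|g_v\cdot u_w|\le\|g_v\|-\gamma\ \text{ if }v\notin\operatorname{cl}(A\cup\{w\}).\tag{3}
$$

Put $K'=K_{q,L+1}$, $\Lambda=(2K'+3)/\gamma$, and $y^{w\pm}=y\pm\Lambda\epsilon u_w$. For small $\epsilon$, we have $\|y^{w\pm}\|\le R/(q+1)$ and, by Taylor's theorem,

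$$
\big|\zeta_v(0,y^{w\pm})-\zeta_v(0,y)\mp\Lambda\epsilon\,g_v\cdot u_w\big|\le\epsilon\qquad\text{for all }v.
$$

In particular, $\|a-\zeta_A(0,y^{w\pm})\|_\infty\le(L+1)\epsilon$. Apply the induction hypothesis to $A\cup\{w\}$, the point $y^{w\pm}$, and the values $\big(a,\zeta_w(0,y^{w\pm})\big)$. This gives $q$-consistent boxes $D^{w\pm}$, all of whose points satisfy

$$
\big|z_v-\zeta_v(0,y)\mp\Lambda\epsilon\,g_v\cdot u_w\big|\le(K'+1)\epsilon\qquad\text{for all }v.\tag{4}
$$

Let $D$ be the smallest box containing all the $D^{w\pm}$. By (4), it satisfies the required inclusion for a suitable $K_{q+1,L}$. We show that each face of $D$ contains one of these boxes.

- Case 1: $v\in\operatorname{cl}(A)$. By the second part of Lemma 2, every $D^{w\pm}$ fixes $z_v$ at $\psi_{A,v}(a)$. So does $D$, and the corresponding face is $D$ itself.

- Case 2: $v\notin\operatorname{cl}(A)$. Let $w$ represent the line of $g_v$. Both $D^{w+}$ and $D^{w-}$ fix $z_v$. By (4), one of them fixes it at a value of at least
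$$\zeta_v(0,y)+\big(\Lambda\|g_v\|-K'-1\big)\epsilon.$$
By (3) and (4), in every other box $z_v$ is at most
$$\zeta_v(0,y)+\big(\Lambda\|g_v\|-\Lambda\gamma+K'+1\big)\epsilon,$$
which is smaller. The first box therefore lies in the upper face of $D$ for $v$. The lower face is treated symmetrically.

Hence, $D$ is $(q+1)$-consistent. □

### 3.4. Branching

*Proof of Theorem 1.* By Lemma 1, it suffices to treat a good matching. Put $K^*=K_{q,1}$ and $Y=\{y:\|y\|\le R/(q+1)\}$. For $y\in Y$ and independent $A$ with $|A|<r$, let $D(A,y)$ be the box of Lemma 3 with $a=\zeta_A(0,y)$.

For small $\epsilon$, we have $D(A,y)\subseteq D(\bar p,M,\epsilon)$. Indeed, each variable of $\operatorname{cl}(\emptyset)$ is fixed at a coordinate of a feasible point, so it respects its bounds in $Z$. The additional bounds of the node hold by (2). If $v\notin\operatorname{cl}(\emptyset)$, then $\nabla_y\zeta_v\ne0$, so $\zeta_v(0,y)$ is interior to the interval $Z_v$. The margin is uniform on the compact set $Y$.

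Consider a tree of level $q$ with $T$ nodes. The *region* of a node is $D(\bar p,M,\epsilon)$ intersected with the branching inequalities on the path to that node. Every $q$-consistent box in the region survives all reductions on the path. Thus, the region of a leaf contains no such box.

For each $y\in Y$, follow a path in the tree as follows.

**Algorithm Descend**

*Step 0.* Start at the root with $A=\emptyset$.

*Step 1.* If $|A|=r$ or the node is a leaf, stop. Otherwise, let the node branch on $z_v$ at $c$.

*Step 2.* If $v\in\operatorname{cl}(A)$, move to a child whose inequality is satisfied by $\psi_{A,v}(\zeta_A(0,y))$, and go to Step 1.

*Step 3.* Otherwise, move to a child whose inequality is satisfied by $\zeta_v(0,y)$. If $|\zeta_v(0,y)-c|\le K^*\epsilon$, add $v$ to $A$. Go to Step 1.

The set $A$ remains independent. Suppose that the algorithm stops at a leaf with $|A|<r$. The box $D(A,y)$ satisfies the inequalities chosen in Step 2, by the second part of Lemma 2. It satisfies those of Step 3 that enlarged $A$, because it fixes their variables at $\zeta_v(0,y)$. It satisfies the remaining ones because it lies within $K^*\epsilon$ of $\zeta(0,y)$. The region of the leaf therefore contains a $q$-consistent box, a contradiction.

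The algorithm thus stops with $|A|=r$. For $v\in A$, the value $\zeta_v(0,y)$ satisfies every inequality on $z_v$ along the path and is within $K^*\epsilon$ of one of the branching values. It is therefore within $K^*\epsilon$ of a bound of the final region.

It follows that $Y$ is covered by at most $T(2s)^r$ sets of the form

$$
\{y\in Y:\|\zeta_A(0,y)-b\|_\infty\le K^*\epsilon\},\qquad A\text{ independent},\ |A|=r.
$$

In the chart of $A$, such a set has $r$ coordinates confined to intervals of length $2K^*\epsilon$. The other coordinates are bounded, and the Jacobian determinant is bounded away from zero on $Y$. Its volume is hence at most $C\epsilon^r$, with $C$ independent of $A$, $b$, and $\epsilon$. We obtain $\operatorname{vol}(Y)\le T(2s)^rC\epsilon^r$. □

*Remark 4.* Tameness cannot be weakened to continuity of the constraint functions. Any polytope $S$ is the image of a continuous curve $c:[0,1]\to S$. Introduce one variable $\tau$ and the constraints $x_j=c_j(\tau)$. The projection of a 1-consistent box contains $c(\tau^U)\in S$, where $\tau^U$ is the upper bound of $\tau$. Every infeasible box is then eliminated without branching.

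## 4. Formulations with strong range reduction

### 4.1. Exact ranges

Call a formulation of $S$ *exact* if the projection $X$ of every 1-consistent sub-box of $Z$ is the smallest box containing $S\cap X$. For closed constraints, this means that range reduction converges to the best possible bounds after any restriction of the bounds on the original variables.

**Theorem 2.** *The least number $s$ of variables in an exact tame formulation of $\mathrm P_n$ with at most three variables per constraint satisfies*

$$2^{n/60}<s\le N2^N,\qquad N=258n+1.$$

*The upper bound is achieved with linear constraints.*

*Proof.* In an exact formulation, $T_1(D(\bar p,M,\epsilon))=1$ for all small $\epsilon$. If $s\le2^{n/60}$, then $t\ge4$, and Theorem 1 with $k=3$ and $q=1$ gives a contradiction.

For the upper bound, let $\mathcal L$ be the subspace defined by the equations of $\mathrm P_n$. A nonzero vector of $\mathcal L^\perp$ is *elementary* if its support is minimal. Up to scaling, there are fewer than $2^N$ such vectors. By [20, Theorem 22.6], a box meets $\mathcal L$ if and only if it meets the hyperplane $\pi^\perp$ for every elementary $\pi$.

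Impose all these surrogate equations, split as in Remark 1. If $X$ is the projection of a 1-consistent box, each face of $X$ meets each hyperplane. Each face therefore meets $\mathcal L$. □

### 4.2. Ranges within a prescribed tolerance

We now imitate the curve of Remark 4 at finite resolution. The difficulty is that range reduction ordinarily loses all information about an oscillating function. We avoid this by adding a large multiple of the argument to each intermediate expression.

A *piecewise linear program* is a sequence of functions of $\tau$ that starts with $\tau$ itself. Each later function is a rational affine combination, or the maximum, of at most two earlier ones. Minima and absolute values are obtained by negation. Superscripts $L$ and $U$ denote the bounds of a box.

**Lemma 4.** *Consider a piecewise linear program of length $\ell$ on a compact rational interval. One can construct, in polynomial time, a root box and $O(\ell)$ linear or bilinear constraints, each on at most three variables. For every function $f$ of the program, there are a constant $\mu_f\ge0$ and variables $w_f^+,w_f^-$ such that:*

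1. *For each $\tau$, the system has a solution with $w_f^\pm=\mu_f\tau\pm f(\tau)$ for all $f$.*
2. *In every 1-consistent sub-box of the root box, $(w_f^\pm)^U\le\mu_f\tau^U\pm f(\tau^U)$.*

*Proof.* For $f=\tau$, put $\mu_f=1$ and impose $w_f^+\le2\tau$ and $w_f^-\le0$.

For $f=\alpha_0+\alpha_1f_1+\alpha_2f_2$, put $\mu_f=|\alpha_1|\mu_{f_1}+|\alpha_2|\mu_{f_2}$ and impose

$$
w_f^\pm\le\pm\alpha_0+|\alpha_1|\,w_{f_1}^{\pm}+|\alpha_2|\,w_{f_2}^{\pm},
$$

with $w_{f_i}^+$ and $w_{f_i}^-$ interchanged when $\alpha_i<0$.

For $f=\max\{f_1,f_2\}$, put $\mu_f=\mu_{f_1}+\mu_{f_2}$ and impose

$$
v_1^\pm\le w_{f_1}^\pm+\mu_{f_2}\tau,\qquad v_2^\pm\le w_{f_2}^\pm+\mu_{f_1}\tau,\qquad w_f^-\le v_1^-,\qquad w_f^-\le v_2^-.
$$

It remains to express $w_f^+\le\max\{v_1^+,v_2^+\}$. Let $Q$ bound the absolute values of the intended values of $v_1^+$ and $v_2^+$. With new variables $u$ and $\sigma\in[-1,1]$, impose

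$$
u\le v_1^++Q,\qquad-u\le v_2^++Q,\qquad w_f^++Q\le u\sigma.\tag{5}
$$

The intended values satisfy (5) with $(u,\sigma)=(v_1^++Q,1)$ or $(u,\sigma)=(-v_2^+-Q,-1)$. Interval arithmetic supplies the constants $Q$ and root bounds of polynomial bit length that contain all intended values. This proves the first part.

In a 1-consistent box, an inequality that bounds a variable by a constant plus a nonnegative combination of others also holds for the upper bounds. Moreover, (5) gives

$$
(w_f^+)^U+Q\le\max\{u^U,-u^L\}\le\max\{(v_1^+)^U,(v_2^+)^U\}+Q.
$$

The second part follows by induction along the program. □

Let $b\ge1$ and $h=2^{-b}$. Divide $[0,1]^N$ into closed cubes of side $h$, called *cells*. A cell is described by the $Nb$ bits of its lower corner.

**Theorem 3.** *Let a formulation of $S\subseteq[0,1]^N$ be given, together with a Boolean circuit with $\Gamma$ gates of fan-in at most two that accepts a family of cells covering $S$. In polynomial time, one can add $O(N(Nb+\Gamma))$ continuous variables and linear or bilinear constraints, each on at most three variables, so that:*

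1. *The result is again a formulation of $S$.*
2. *If $X$ is the projection of a 1-consistent sub-box of the root box, then every face of $X$ is within $2h$ of a point of $X$ that lies in an accepted cell.*

*Proof.* We construct one subsystem for the upper bound of each $x_i$. The lower bound is treated in the same way, after replacing $x_i$ by $1-x_i$ and complementing its bits.

Let $m=Nb$. Encode a cell by an integer $\tau\in[0,2^m-1]$ whose $b$ leading bits describe coordinate $i$. For real $\tau$, put $\theta_m=\tau$ and, for $l=m-1,\dots,0$,

$$
\beta_l=\min\{1,\max\{0,\theta_{l+1}-2^l+1\}\},\qquad\theta_l=\theta_{l+1}-2^l\beta_l.
$$

If $\tau$ is an integer, the $\beta_l$ are its bits. Let $C(\beta)\in[0,1]$ be the output of the circuit when its gates are read as $\min$, $\max$, and $1-(\cdot)$. Define

$$
\nu(\tau)=|\theta_0|+\sum_l\min\{\beta_l,1-\beta_l\}+1-C(\beta).
$$

Then $\nu\ge0$, with equality exactly at the codes of accepted cells. Let $c_j(\tau)$ be the linear function of $\beta$ that gives coordinate $j$ of the lower corner. All these functions are computed by one piecewise linear program of length $O(m+\Gamma)$.

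Apply Lemma 4, and add

$$
\begin{aligned}
\mu_\nu\tau&\le w_\nu^-\\
\mu_{c_j}\tau&\le w_{c_j}^-+x_j&&j=1,\dots,N\\
\mu_{c_j}\tau&\le w_{c_j}^+-x_j+h&&j=1,\dots,N\\
x_i&\le2^{-m}\tau+h.
\end{aligned}\tag{6}
$$

For integer $\tau$, we have $c_i(\tau)\le2^{-m}\tau<c_i(\tau)+h$. Every $x\in S$ therefore satisfies (6) when $\tau$ encodes an accepted cell containing $x$. This proves the first part.

Now take a 1-consistent box. Each constraint of (6) has a solution on the face $\tau=\tau^U$. By Lemma 4, the first three lines give

$$
\nu(\tau^U)\le0,\qquad x_j^U\ge c_j(\tau^U),\qquad x_j^L\le c_j(\tau^U)+h.
$$

Hence, $\tau^U$ encodes an accepted cell that meets $X$. The last line gives $x_i^U\le2^{-m}\tau^U+h<c_i(\tau^U)+2h$. Any point of $X$ in that cell is thus within $2h$ of the face $x_i=x_i^U$. □

**Corollary 1.** *Let $S\subseteq[0,1]^N$ be defined by rational polynomial inequalities $g_l(x)\le0$ of fixed degree, and let $0<\epsilon<1$. In time polynomial in the input length and $\log(1/\epsilon)$, one can construct a tame formulation of $S$, with at most three variables per constraint, that has the following property. On any box, range reduction either proves infeasibility or converges to bounds each of which is attained within $\epsilon$ by a point of the box satisfying $g_l(x)\le\epsilon$ for all $l$.*

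*Proof.* Start from the factorable decomposition of the $g_l$. Let $L\ge1$ be a common Lipschitz constant for them on the cube in the maximum norm, computed from the coefficients. Choose the least $b$ with $2Lh\le\epsilon$. Accept a cell if all $g_l$ are at most $Lh$ at its lower corner. The accepted cells cover $S$, and $g_l\le\epsilon$ on each of them. Apply Theorem 3. □

Binary variables are included through $x_j(1-x_j)\le0$.

*Remark 5.* Apply Corollary 1 to $\mathrm P_n$, with its variables scaled to the unit cube and a tolerance below $\epsilon/(n+1)$. The resulting formulation has size polynomial in $n$ and $\log(1/\epsilon)$, and it eliminates every $D(\bar p,M,\epsilon)$ without branching. The threshold on $\epsilon$ in Theorem 1 must therefore depend on the formulation. We do not propose the construction as a practical method. In effect, the bound $\tau^U$ scans the cells, which can take exponentially many rounds.

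## 5. Relation to earlier works

*Propagation and circuits.* The closest earlier result is that of Bessiere, Katsirelos, Narodytska, and Walsh [4]. They characterize decompositions of finite-domain propagators by monotone Boolean circuits, and deduce a superpolynomial lower bound for the all-different constraint. Bounds for monotone real circuits [18] allow real values and arbitrary monotone gates of fan-in two, but in our setting they count bound updates. Theorem 1 counts variables and leaves the number of updates unlimited. By Theorem 3, it cannot be proved using only boxes whose infeasibility is visible with polynomially many bits.

*Fixed points.* For continuous linear constraints, the limit of range reduction can be found by linear programming [1, 5]. With integer rounding, deciding whether it is nonempty is NP-complete [5], so slow propagation was already known to encode search. Theorem 3 uses no rounding and provides one formulation for all boxes. The device in Lemma 4, making a computation monotone by adding a dominant monotone term, follows Berkowitz [3] and Hrubeš [13].

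*Matchings.* Exponential lower bounds for the assignment problem are known for min-plus circuits [14] and for flow-based extended formulations [11]. Lemma 1 adapts their principle that an intermediate quantity depending on a balanced part of a matching serves few matchings. Passing from local indistinguishability to tree size is a familiar scheme in proof complexity [2]. What is added here is the treatment of nonlinear auxiliary variables through their differentials, and the construction of boxes that are exactly consistent.

*Clustering.* The analyses in [9, 15, 22] estimate the number of boxes near a minimizer from the convergence order of a given bounding scheme. Constraint aggregation has been observed to reduce this number [7]. Theorem 1 gives a lower bound over all branching rules and all tame formulations of a given size. It applies to any fixed pool of linear surrogates, such as those stored in [12, 21].

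## 6. Conclusions

We have studied how far a formulation prepared in advance can strengthen feasibility-based range reduction. For polynomial constraints of fixed degree and a prescribed tolerance, polynomial size suffices when rounds of reduction are not counted. For exact ranges, tame formulations with three variables per constraint need exponential size even for a sparse linear program. At polynomial size, shaving and branching compensate only at a cost of $\epsilon^{-\Omega(n/\log n)}$ nodes as $\epsilon\to0$.

Two questions remain open. One is whether the logarithm in this exponent can be removed. The other is whether a similar bound holds for nonconvex programs when a convex relaxation is solved at every node.
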